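# The Exact Worst-Case Rate Loss of Single-Channel Strategies in Multichannel ALOHA Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate region of a fully connected multichannel slotted ALOHA network with backlogged users is considered. The algorithms of Cohen and Leshem keep every user on one channel. We determine the largest factor by which this restriction can shrink the region, over all numbers of users and channels. First, we allow arbitrary utilities and transmission probability constraints. The factor is exactly $4$ against independent random channel hopping, and exactly $9.5547\ldots$ against centralized scheduling. Next, we find both factors for every common transmission probability constraint $P$. The hopping factor is $(2-P)/(1-P)$ for $P\le(3-\sqrt5)/2$ and $(1+\sqrt P)^2$ for larger $P$, so it exceeds $2$ however rarely the users transmit. Finally, for equal channels and unconstrained users, the two factors are exactly $3$ and $4$. The networks that approach these values use many channels. For a fixed number of channels we give a smaller explicit lower bound.

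***Index Terms*—** Collision channels, multichannel ALOHA, rate region, channel hopping, power of preemption.

## I. Introduction

In a multichannel ALOHA network, users contend for orthogonal channels, and a packet is received only when it is alone on its channel. A user may stay on one channel, or it may draw a channel at random in every slot, which we call *hopping*. Once the probabilities are set, neither option needs coordination between the users.

Cohen and Leshem [1] developed distributed algorithms for such networks with user-dependent channel utilities. They treat transmission probability constraints, rate demands and Nash bargaining, always with a single channel per user. For a selfish user this restriction is free, since its rate is linear in its own transmission probabilities. It is also free for any weighted sum rate. Rate demands, as in [1, Sec. IV-B], depend on the whole rate region. We ask how far that region can be enlarged by removing the restriction.

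The region of one collision channel is classical [2], and it is within a factor $e$ of time sharing. Its throughput-fairness tradeoff is studied in [3]. Multichannel ALOHA with uniform hopping was analyzed in [4]. In [5], the model of [1] was extended to interference graphs, again with one channel per user in the cooperative setting. Here, by contrast, the hopping probabilities are arbitrary, and a guarantee is required for all users simultaneously.

The closest earlier result comes from scheduling. On unrelated machines, forbidding preemption increases the makespan by a factor of at most $4$. This follows from the filtering method of Lin and Vitter [6] and the rounding method of Shmoys and Tardos [7]. Correa, Skutella and Verschae [8] proved that $4$ is tight, using an iterative construction. For unconstrained users, these results and the factor $e$ bound both of our losses by $4e\approx10.87$. They also show that the loss against scheduling can approach $4$. They give no lower bound against hopping, because hopping users collide with one another. We know of no sharper earlier bounds.

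We prove the following worst-case factors. The function $\gamma$ is defined in (4).

| Networks | Against hopping | Against scheduling |
|---|---|---|
| Arbitrary utilities and constraints | $4$ | $\gamma(1)=9.5547\ldots$ |
| Arbitrary utilities, common constraint $P\le\frac{3-\sqrt5}{2}$ | $\frac{2-P}{1-P}$ | $\gamma(P)$ |
| Arbitrary utilities, common constraint $P\ge\frac{3-\sqrt5}{2}$ | $(1+\sqrt P)^2$ | $\gamma(P)$ |
| Equal channels, no constraints | $3$ | $4$ |

First, we prove the upper bounds for arbitrary utilities. We use the methods of [6], [7]. The hopping region is not convex, and the main new step is an inequality that charges each reassigned user to the interference it already caused while hopping.

Next, we construct one family of networks that matches both upper bounds for every common constraint. The idea of forcing users level by level is from [8]. In our construction the levels follow the boundary of the constrained rate region of a collision channel.

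Finally, we treat equal channels by a different argument. With $K+1$ identical users on $K$ channels, hopping can give everyone a success probability that tends to $3/4$ as $K$ grows, whereas single-channel strategies leave someone with at most $1/4$. We show that this is the worst case. A related threshold, also attained by trees, is known for independent transversals [9].

Section II gives the model. Sections III and IV contain the upper and lower bounds, Section V treats equal channels, and Section VI evaluates the formulas.

## II. Network Model

There are $N$ backlogged users and $K$ channels. User $n$ has a fixed collision-free utility $u_n(k)\ge0$ on channel $k$ and a constraint $P_n\in(0,1]$. The value $P_n=1$ means that the user is unconstrained.

A *hopping profile* is a matrix $p_n(k)\ge0$ with $\sum_k p_n(k)\le P_n$. In each slot, independently of the others, user $n$ transmits on at most one channel and chooses $k$ with probability $p_n(k)$. Its success probability on $k$ and its rate are
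$$
y_n(k)=p_n(k)\prod_{i\ne n}(1-p_i(k)),\qquad R_n=\sum_k u_n(k)y_n(k). \tag{1}
$$
A *single-channel profile* has at most one positive entry in each row. These are the strategies of [1].

A *schedule* is a matrix $y_n(k)\ge0$ with $\sum_k y_n(k)\le P_n$ and $\sum_n y_n(k)\le1$. Its rates are $R_n=\sum_k u_n(k)y_n(k)$. By the Birkhoff–von Neumann theorem, a central controller can realize every schedule. Conversely, consider any protocol, with or without feedback, in which user $n$ uses at most one channel per slot and transmits in at most a fraction $P_n$ of the slots. Its success frequencies form a schedule.

**Definition 1.** Let $\mathcal R_1\subseteq\mathcal R_H\subseteq\mathcal R_S$ be the sets of nonnegative vectors dominated by the rates of a single-channel profile, a hopping profile and a schedule, respectively. The *hopping gain* and the *scheduling gain* of the network are
$$
g_H=\inf\{c\ge1:\mathcal R_H\subseteq c\,\mathcal R_1\},\qquad 
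g_S=\inf\{c\ge1:\mathcal R_S\subseteq c\,\mathcal R_1\}.
$$

The three regions are compact. The gains do not change when a user's utilities are multiplied by a positive constant.

A user transmits with *odds* $z$ if it transmits with probability $z/(1+z)$. If the users on a channel have odds $z_i$, then (1) becomes
$$
y_n=\frac{z_n}{\prod_i(1+z_i)}. \tag{2}
$$

For $0<P\le1$, define
$$
\rho(P)=\min_{\tau}\ (1+\tau)\Big(1+\frac P\tau\Big), \tag{3}
$$
$$
\gamma(P)=\min_{\tau,\ G>0}\ (1+\tau)\,e^{G}\Big(\frac1G+\frac P\tau\Big), \tag{4}
$$
where $\tau$ ranges over the positive numbers with $\tau(1-P)\le P$.

The objective in (3) is $1+P+\tau+P/\tau$, which decreases up to $\tau=\sqrt P$ and then increases. Hence
$$
\rho(P)=\begin{cases}(2-P)/(1-P), & P\le(3-\sqrt5)/2,\\ (1+\sqrt P)^2, & P\ge(3-\sqrt5)/2.\end{cases}
$$
For $P=1$, the minimum in (4) is interior, and the stationarity conditions are $G=\tau^2=1/(1+\tau)$. Thus
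$$
\gamma(1)=(1+\tau_*)^3e^{1/(1+\tau_*)}=9.5547\ldots,
$$
where $\tau_*=0.7548\ldots$ is the positive root of $\tau^3+\tau^2=1$.

## III. Rate Guarantees for Single-Channel Strategies

### A. Rationale

One might expect hopping to be useless when many users with small transmission probabilities share a few channels. The following example shows otherwise. It includes the choice $P_n=K/N$ used in [1].

**Proposition 1.** *Let $N>K\ge2$ and $P_n=c/N$ for all $n$, where $1<c\le K$. There are utilities, the same for all users, for which*
$$
g_H\ge1+\Big(1-\frac1c\Big)e^{-(c-1)/(K-1)}.
$$

*Proof.* Set $u_n(1)=N(1-1/N)^{-(N-1)}$ and $u_n(k)=N/c$ for $k\ge2$. In a single-channel profile, a user on a channel $k\ge2$ has rate at most $1$. If all users are on channel 1, the product of their rates is maximized by transmission probabilities $1/N$ [1, Thm. 2], where it equals $1$. So some user always has rate at most $1$.

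Let $x=(c-1)/(K-1)\le1$. Let every user transmit with probability $1/N$ on channel 1 and $x/N$ on each other channel. Its rate is $1+(1-1/c)(1-x/N)^{N-1}$. The claim follows from $\log(1-x/N)\ge-x/(N-x)\ge-x/(N-1)$. ∎

### B. Rounding a Fractional Assignment

The following lemma is due to Shmoys and Tardos [7]. We include its proof for completeness.

**Lemma 1.** *Let $x_n(k)\ge0$ with $\sum_kx_n(k)=1$ for every $n$, and let $\ell_n(k)\ge0$. Each user $n$ can be assigned to a channel $k$ with $x_n(k)>0$ so that, for every channel $k$ that receives a nonempty set $\mathcal N_k$,*
$$
\sum_{n\in\mathcal N_k}\ell_n(k)-\max_{n\in\mathcal N_k}\ell_n(k)\le\sum_nx_n(k)\ell_n(k).
$$

*Proof.* For each $k$, place intervals of lengths $x_n(k)$ consecutively on $[0,\infty)$, in nonincreasing order of the sizes $\ell_n(k)$. Cut the line into unit cells. The overlaps form a fractional matching between users and cells that covers every user. Hence some integral matching covers every user and uses only positive overlaps.

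If a user is matched to cell $j+1$ of a channel, then cell $j$ is full, and the user's size is at most the average size in cell $j$. Summing over $j$ bounds the total size outside the first cell by $\sum_nx_n(k)\ell_n(k)$. The first cell holds at most one user. ∎

### C. Single-Channel Strategies vs. Hopping

In the rest of this section, $P=\max_nP_n$. We call $\tau>0$ *admissible* if $\tau(1-P_n)\le P$ for all $n$. For admissible $\tau$, put $\tau_n=\tau P_n/P$. Then
$$
\tau_n\le\tau,\qquad \frac{P_n}{\tau_n}=\frac P\tau,\qquad \frac{\tau_n}{1+\tau_n}\le P_n. \tag{5}
$$
The last inequality says that user $n$ may transmit with any odds up to $\tau_n$.

**Theorem 1.** *For every network and every admissible $\tau$,*
$$
g_H\le(1+\tau)(1+P/\tau).
$$

*Proof.* Fix a hopping profile with rates $R_n$. We may assume that all $p_n(k)<1$, since we can scale the profile by $1-\epsilon$ and use the compactness of $\mathcal R_1$. Users with $R_n=0$ will be silent in the new profile.

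Let $z_n(k)=p_n(k)/(1-p_n(k))$, and let $b(k)=\prod_i(1+z_i(k))^{-1}$ be the idle probability of channel $k$. Put $A=1+P/\tau$. For the pairs with $u_n(k)p_n(k)>0$, define
$$
a_n(k)=\frac{R_n}{A\,u_n(k)b(k)},\qquad 
\hat a_n(k)=\min\{a_n(k),\tau_n\},\qquad
\xi_n(k)=\frac{z_n(k)}{a_n(k)}-\frac{p_n(k)}{\tau_n}.
$$
By (2), $\sum_kz_n(k)/a_n(k)=A$. By (5), $\sum_k\xi_n(k)\ge A-P/\tau=1$. Normalizing the positive parts of the $\xi_n(k)$ gives numbers $x_n(k)\ge0$ with $\sum_kx_n(k)=1$, such that $x_n(k)\le\xi_n(k)$ whenever $x_n(k)>0$.

We claim that every pair with $x_n(k)>0$ satisfies the following inequality, in which we omit the indices:
$$
(1+\hat a)^{x}\le(1+z)\,\frac{\hat a}{a}. \tag{6}
$$
Since $x\le1$, the left side is at most $1+x\hat a$. If $a\le\tau_n$, then $\hat a=a$ and $xa\le z$, which gives (6). If $a>\tau_n$, the right side is $w=(1+z)\tau_n/a$. Since $z=p(1+z)$, we have $\tau_n\xi=p(w-1)$. As $\xi>0$, this gives $w>1$, and
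$$
1+x\hat a\le1+p(w-1)\le w.
$$
This proves (6).

Apply Lemma 1 with $\ell_n(k)=\log(1+\hat a_n(k))$. Let each user $n\in\mathcal N_k$ transmit on $k$ with odds $\hat a_n(k)$, which (5) permits. For every $n\in\mathcal N_k$,
$$
\prod_{i\in\mathcal N_k}(1+\hat a_i(k))
\le(1+\tau)\prod_{i:\,x_i(k)>0}(1+\hat a_i(k))^{x_i(k)}
\le\frac{1+\tau}{b(k)}\cdot\frac{\hat a_n(k)}{a_n(k)}.
$$
The second step uses (6) and drops the factors $\hat a_i/a_i\le1$ for $i\ne n$. By (2), the new rate of user $n$ is at least
$$
\frac{u_n(k)a_n(k)b(k)}{1+\tau}=\frac{R_n}{A(1+\tau)}.\qquad∎
$$

### D. Single-Channel Strategies vs. Scheduling

**Theorem 2.** *For every network, every admissible $\tau$ and every $G>0$,*
$$
g_S\le(1+\tau)e^G(1/G+P/\tau).
$$

*Proof.* Fix a schedule $y$ with rates $R_n$, and again ignore users with $R_n=0$. Put $B=1/G+P/\tau$. For the pairs with $u_n(k)y_n(k)>0$, let $a_n(k)=R_n/(Bu_n(k))$. Then $\sum_ky_n(k)/a_n(k)=B$.

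The channels with $a_n(k)>\tau_n$ contribute at most $P_n/\tau_n=P/\tau$ to this sum, so the others contribute at least $1/G$. We can therefore choose $x_n(k)\ge0$, supported on those other channels, with
$$
\sum_kx_n(k)=1,\qquad x_n(k)a_n(k)\le Gy_n(k).
$$

Apply Lemma 1 with $\ell_n(k)=a_n(k)$, and let each user $n\in\mathcal N_k$ transmit with odds $a_n(k)\le\tau_n$. On each channel the largest odds are at most $\tau$, and the remaining odds sum to at most $G\sum_ny_n(k)\le G$. The denominator in (2) is thus at most $(1+\tau)e^G$. User $n$ obtains at least $R_n/(B(1+\tau)e^G)$. ∎

**Corollary 1.** *If $P_n=P$ for all $n$, then $g_H\le\rho(P)$ and $g_S\le\gamma(P)$. For arbitrary constraints,*
$$
g_H\le2(1+\max_nP_n)\le4,\qquad g_S\le\gamma(1).
$$

*Proof.* For equal constraints, the admissible $\tau$ are exactly those in (3) and (4). In general, every $\tau\le P$ is admissible. Take $\tau=P$ in Theorem 1, and take $\tau=\tau_*P$ and $G=\tau_*^2$ in Theorem 2. ∎

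**Remark 1.** For rational data, Theorem 2 gives a centralized polynomial-time method for rate demands. A linear program finds a schedule that meets the largest possible multiple of the demands. One bipartite matching, with $\tau=3P/4$ and $G=4/7$, then yields a single-channel profile that gives each user at least $1/9.56$ of its scheduled rate.

## IV. Networks That Approach the Bounds

The construction uses channels that are shared by $m$ *residents* and one *visitor*. We first describe one such channel.

### A. A Single Channel

Fix $P\in(0,1]$ and $G\in(0,1)$, and put $\theta=\min\{P,1-G\}$. Suppose that the visitor transmits with probability $\theta$ and each resident with probability $G/m$. The success probabilities of a resident and of the visitor are then, respectively,
$$
\alpha=(1-\theta)\frac Gm\Big(1-\frac Gm\Big)^{m-1},\qquad 
\beta=\theta\Big(1-\frac Gm\Big)^m. \tag{7}
$$

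**Lemma 2.** *If the visitor transmits with probability at most $P$, then either its success probability is at most $\beta$, or that of some resident is at most $\alpha$.*

*Proof.* Additional users only lower the success probabilities, so we ignore them. Give the visitor the weight $w_0=1-G$ and each resident the weight $w_i=G/m$. The weights sum to $1$, so
$$
\prod_{i=0}^m y_i^{w_i}=\prod_{i=0}^m p_i^{w_i}(1-p_i)^{1-w_i}.
$$
The $i$th factor increases up to $p_i=w_i$ and then decreases. Subject to $p_0\le P$, the product is therefore maximized at $p_0=\theta$ and $p_i=G/m$ for $i\ge1$. Hence the $y_i$ cannot all exceed their values at this point. ∎

### B. The Tree Network

**Theorem 3.** *For every $P\in(0,1]$ and $\epsilon>0$ there are networks with $P_n=P$ for all $n$, and with $N/K$ arbitrarily large, such that*
$$
g_H\ge\rho(P)-\epsilon\qquad\text{and}\qquad g_S\ge\gamma(P)-\epsilon.
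$$

*Proof.* Fix integers $J\ge4$ and $m>2/P$. For $1\le j\le J-1$, let
$$
G_j=1-j/J,\qquad\theta_j=\min\{P,j/J\},
$$
and let $\alpha_j,\beta_j$ be the corresponding values in (7).

Start with one user at depth $0$, the root. Every user at depth $j\le J-2$ is the visitor of $m$ new channels at depth $j+1$. Every channel at depth $j$ is the *home* of $m$ new users at depth $j$, its residents. Thus $N=mK+1$. A channel at depth $j$ has utility $1/\alpha_j$ for its residents, $1/\beta_j$ for its visitor, and $1$ for everyone else.

*Step 1: Every single-channel profile leaves some user with rate at most $1$.* Suppose that all rates exceed $1$. Then every user is at home or on a channel of which it is the visitor. The root has no home, so it uses a channel at depth $1$ as the visitor.

Whenever a channel is used by its visitor, Lemma 2 shows that its residents cannot all be at home. One of them must therefore use a channel at the next depth as the visitor. We eventually find a user at depth $J-1$ that is not at home. Such a user visits no channel, which is a contradiction.

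It follows that $g_H\ge c$ if some hopping profile gives every user a rate of at least $c$. The same holds for $g_S$ and schedules.

*Step 2: A hopping profile.* Put $H_j=G_j+3/J\le2$. A user at depth $j$ transmits at home with probability $H_j/m$, and on each channel that it visits with probability $(P-2/m)/m$. The total is at most $P$. As $m\to\infty$ with $J$ fixed, its rate tends to
$$
e^{-3/J}\left[\frac{H_j}{G_j(1-\theta_j)}+\frac{P}{\theta_{j+1}}\right]. \tag{8}
$$
The first term is absent for $j=0$, and the second is absent for $j=J-1$.

*Step 3: A schedule.* On each channel, give every resident the share $(1-1/m)/m$ and the visitor the share $(P-1/m)/m$. The shares of a channel sum to at most $1$, and those of a user sum to at most $P$. As $m\to\infty$, the rate of a user at depth $j$ tends to
$$
\frac{e^{G_j}}{G_j(1-\theta_j)}+\frac{Pe^{G_{j+1}}}{\theta_{j+1}}, \tag{9}
$$
with the same convention at the two ends.

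*Step 4: Bounding the limits.* There are three ranges of $j$.

- If $j<\sqrt J$, then $P/\theta_{j+1}\ge PJ/(\sqrt J+1)$. Both (8) and (9) tend to infinity with $J$, uniformly in this range.
- If $j=J-1$, then $G_j=1/J$ and $H_j=4/J$. So (8) is at least $4e^{-3/J}\ge\rho(P)e^{-3/J}$, and (9) is at least $J$.
- If $\sqrt J\le j\le J-2$, then $\theta_{j+1}\le(1+J^{-1/2})\theta_j$. Put $\tau=\theta_j/(1-\theta_j)$. Then $\tau(1-P)\le P$, $1/(1-\theta_j)=1+\tau$ and $1/\theta_j=(1+\tau)/\tau$. By (3) and (4), the values (8) and (9) are at least $\eta\rho(P)$ and $\eta\gamma(P)$, respectively, where $\eta=e^{-3/J}/(1+J^{-1/2})$.

Choosing first $J$ and then $m$ sufficiently large completes the proof. ∎

Theorem 3 and Corollary 1 together give the exact values.

**Corollary 2.** *Over all networks with common constraint $P$, $\sup g_H=\rho(P)$ and $\sup g_S=\gamma(P)$. Over all networks with arbitrary constraints, $\sup g_H=4$ and $\sup g_S=\gamma(1)$.*

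**Remark 2.** Assumptions A(1) and A(2) of [1] require independent rows of utilities with identically distributed entries in each row. They do not exclude these examples. In the tree network all $\log u_n(k)$ lie in some interval $[0,D]$. Let the $T_n$ be independent and uniform on $[0,M)$, and set
$$
\tilde u_n(k)=\exp\big((T_n+\log u_n(k))\bmod M\big).
$$
Both assumptions hold. With probability at least $1-ND/M$, every row is simply multiplied by $e^{T_n}$, and the gains are unchanged. This uses the dependence across channels that [1] permits. It makes no claim about i.i.d. fading.

## V. The Case of Equal Channels

We now assume that every user has the same utility on all channels, as in [1, Sec. IV-A], and that $P_n=1$ for all $n$. After discarding users with zero utility and rescaling, $u_n(k)=1$. Thus $R_n\le1$ is the success probability of user $n$.

### A. One User More Than Channels

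**Proposition 2.** *Let $N=K+1$. Every single-channel profile leaves some user with rate at most $1/4$. For every $\epsilon>0$ and all sufficiently large $K$, some hopping profile gives every user a rate of at least $3/4-\epsilon$.*

*Proof.* In a single-channel profile, either some user is silent or two users share a channel. In the second case the product of their rates is at most $p(1-p)\,p'(1-p')\le1/16$.

For the second claim, arrange the users in a complete $m$-ary tree of depth $m$. Give every user except the root its own home channel. A user at depth $j$ transmits at home with probability $t=j/m$, and on the home of each child with probability $(1-t)/m$. Its rate is at least
$$
t\Big(1-\frac1m\Big)+(1-t)\Big(1-t-\frac1m\Big)=1-t(1-t)-\frac1m\ge\frac34-\frac1m.
$$
Larger values of $K$ are obtained by adding users with private channels. ∎

### B. Inner and Outer Bounds

To show that this example is the worst one, we need a sufficient condition for sharing a channel and two necessary conditions for hopping.

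**Lemma 3.** *Let $j\ge1$. Any $j+1$ users whose demands $d_i\ge0$ sum to at most $(1+1/j)^{-j}$ can meet these demands on one channel.*

*Proof.* Use the odds $z_i=td_i$, where $t=(1+1/j)^{j+1}$. Their mean is at most $1/j$, so $\prod_i(1+z_i)\le t$ by the inequality of arithmetic and geometric means. Now apply (2). ∎

**Lemma 4.** *The rates of every hopping profile satisfy the following.*

*(a) For $0<r<1$, let $\omega_r(t)=\min\{\max\{t-r,0\},(1-r)^2\}$. Then $\sum_n\omega_r(R_n)\le K(1-r)^2$.*

*(b) Let $\lambda_n=9/8$ if $R_n\le7/9$, and $\lambda_n=1$ otherwise. Then $\sum_n\lambda_nR_n\le K$.*

*Proof.* Each $y_n(k)$ is affine in each of $p_1(k),\dots,p_N(k)$ separately. Any function with this property attains its maximum over a box at a corner.

(a) Call a channel *held* if some user transmits on it with probability above $1-r$, and choose one such user as its holder. The holders contribute at most $(1-r)^2$ per held channel.

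Let $U$ be the set of users that are not holders and have $R_n>r$. Since $\sum_kp_n(k)\le1$, they contribute at most
$$
\sum_{n\in U}(R_n-r)\le\sum_k\sum_{n\in U}\big(y_n(k)-rp_n(k)\big).
$$
On a held channel every term is nonpositive. On any other channel the probabilities lie in $[0,1-r]^N$. At a corner of this box with at most one nonzero coordinate, the inner sum is at most $(1-r)^2$. At all other corners every term is nonpositive. So each channel that is not held contributes at most $(1-r)^2$.

(b) It suffices to show that $\sum_n\lambda_ny_n(k)\le1$ for each $k$. This is clear if $T=\sum_ny_n(k)\le8/9$. Suppose that $T>8/9$. At a corner of $[0,8/9]^N$ with $i$ nonzero coordinates, the total success probability is $8i/9^i\le8/9$. Hence some user $n$ has $p=p_n(k)>8/9$.

Let $v$ be the probability that no other user transmits on $k$. The other users have total success probability at most $(1-p)(1-v)<1/9$ there. So $R_n\ge pv>7/9$ and $\lambda_n=1$. The weighted sum is at most
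$$
pv+\tfrac98(1-p)(1-v)\le v+(1-v)=1.\qquad∎
$$

### C. The Exact Gains

**Theorem 4.** *Over all networks with equal channels and unconstrained users, $\sup g_H=3$ and $\sup g_S=4$.*

*Proof.* Proposition 2 gives $\sup g_H\ge3$. It also gives $\sup g_S\ge4$, since a schedule can give each of $K+1$ users the rate $K/(K+1)$.

*Upper bound for scheduling.* The rates of a schedule satisfy $R_n\le1$ and $\sum_nR_n\le K$. Following Graham [10], take the users in nonincreasing order of rate, and put each on a channel whose current total is smallest. Consider a channel that ends with $j+1\ge2$ users. Its first $j$ users have total at most $1$, so its last user has rate at most $1/j$. Since $(1+1/j)^{j+1}\le4$, Lemma 3 applies to the demands $R_n/4$. A user that is alone on a channel can obtain rate $1$. Hence $g_S\le4$.

*Upper bound for hopping.* Fix a hopping profile with rates $R_n$. Put $c_j=3(1+1/j)^{-j}$. This sequence begins $3/2,\ 4/3,\ 81/64$ and decreases to $3/e$. Call a set of $j+1$ users *good* if $j=0$ or its total rate is at most $c_j$. By Lemma 3, a good set can obtain the rates $R_n/3$ on one channel.

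Take the users in nonincreasing order of rate, and add each to any channel whose set remains good. It suffices to show that this never fails.

Suppose that it fails at a user with rate $s$. Then each channel holds some number $j\ge1$ of users, each with rate at least $s$, whose total $L$ satisfies
$$
L+s>c_j. \tag{10}
$$

*Case 1: $s>1/2$.* Choose $r\in(0,1/2]$ with $r(1-r)=\min\{s-1/2,\,1/4\}$. Then
$$
s-r\ge\tfrac12-r^2\ge\tfrac12(1-r)^2.
$$
So every user with rate at least $s$ has $\omega_r(R_n)\ge(1-r)^2/2$. A channel with $j\ge2$ therefore has total $\omega_r$-weight at least $(1-r)^2$.

If $j=1$, then (10) gives $L\ge\max\{3/2-s,\,s\}\ge1-r(1-r)$. Hence $L-r\ge(1-r)^2$, and the same conclusion holds. The $K$ channels and the unplaced user together have weight more than $K(1-r)^2$. This contradicts Lemma 4(a).

*Case 2: $s\le1/2$.* We show that the users on each channel have $\sum\lambda_nR_n>1$, which contradicts Lemma 4(b). This is clear if $L>1$, so assume that $L\le1$. Then (10) forces $j\ge2$.

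Suppose that one of these users has rate above $7/9$. Then $(j-1)s<2/9$. For $j\le3$ this gives $L+s<11/9<c_3\le c_j$. For $j\ge4$ it gives $L+s<29/27<3/e<c_j$. Both contradict (10). Hence all $j$ users have $\lambda_n=9/8$.

Finally, $s\le L/j$ and (10) give
$$
L>3(1+1/j)^{-(j+1)}\ge8/9.
$$
Thus $\sum\lambda_nR_n=9L/8>1$, as required. ∎

**Corollary 3.** *For $K+1$ unconstrained users on $K$ equal channels, the largest success probability that hopping can guarantee to all users tends to $3/4$ as $K\to\infty$.*

*Proof.* Proposition 2 gives the lower bound. Its single-channel bound $1/4$, together with $g_H\le3$, gives the upper bound. ∎

## VI. Numerical Examples

The following values are rounded evaluations of (3) and (4).

| $P$ | $\to0$ | $0.1$ | $0.25$ | $0.5$ | $1$ |
|---|---|---|---|---|---|
| $\rho(P)$ | $2$ | $2.11$ | $2.33$ | $2.91$ | $4$ |
| $\gamma(P)$ | $4.86$ | $5.19$ | $5.84$ | $7.26$ | $9.55$ |

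The tree networks need very many channels to approach these values, but part of the gain appears in small systems. For every $N>K$, Proposition 1 gives a hopping gain above $1.18$ for $K=2$ and $P=2/N$. For $K=10$ it gives a gain above $1.33$ with $P=10/N$, and above $1.53$ with $P=3/N$.

## VII. Conclusion

We determined how far the rate region of single-channel strategies can be improved in the worst case. Hopping gains a factor of $4$, and the best coordinated protocol with one channel per user per slot gains $9.5547\ldots$. We also found both factors for every common transmission probability constraint, and for unconstrained users on equal channels.

Two refinements remain open: the exact gains for a fixed number of channels, and those for a prescribed vector of unequal constraints. Theorems 1 and 2 give upper bounds in both cases.

## References

[1] K. Cohen and A. Leshem, "Distributed game theoretic optimization and management of multichannel ALOHA networks," arXiv:1312.7513.

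[2] J. L. Massey and P. Mathys, "The collision channel without feedback," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[3] N. Xie and S. Weber, "On the Aloha throughput-fairness tradeoff," arXiv:1605.01557.

[4] D. Shen and V. O. K. Li, "Stabilized multi-channel ALOHA for wireless OFDM networks," *Proc. IEEE GLOBECOM*, 2002.

[5] K. Cohen, A. Nedić and R. Srikant, "Distributed learning algorithms for spectrum sharing in spatial random access wireless networks," arXiv:1507.05664.

[6] J.-H. Lin and J. S. Vitter, "ε-approximations with minimum packing constraint violation," *Proc. ACM STOC*, pp. 771–782, 1992.

[7] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, vol. 62, 1993.

[8] J. R. Correa, M. Skutella and J. Verschae, "The power of preemption on unrelated machines and applications to scheduling orders," *Math. Oper. Res.*, vol. 37, no. 2, pp. 379–398, 2012.

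[9] C. Groenland, T. Kaiser, O. Treffers and M. Wales, "Graphs of low average degree without independent transversals," *J. Graph Theory*, 2023.

[10] R. L. Graham, "Bounds on multiprocessing timing anomalies," *SIAM J. Appl. Math.*, vol. 17, 1969.
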